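# A SHORT PROOF OF QUADRATIC CONVERGENCE OF THE DUAL NEWTON METHOD FOR NONDEGENERATE INVERSE QUADRATIC EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Chu, and Sun proposed a dual Newton method for the inverse quadratic eigenvalue problem with positive semidefinite mass and stiffness matrices. For nonzero prescribed eigenvalues they proved global convergence, with a quadratic rate under constraint nondegeneracy. We give a short, self-contained proof of these results for the same algorithm and under the same hypotheses. The local analysis rests on one Lyapunov equation, obtained by differentiating the identity $B_+B_-=0$. It yields a lower bound for the Newton operator and an explicit bound for the linearization error. Integrating the latter shows that the line search accepts the unit step. No theorem on semismooth functions or on the structure of generalized Jacobians is assumed.

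**Key words.** inverse quadratic eigenvalue problem, generalized Newton method, semidefinite projection, quadratic convergence

**AMS subject classifications.** 65F18, 65K05, 49J52, 90C22

## 1. Introduction

We adopt the following conventions.

- $\mathcal S^n$ is the space of real symmetric matrices of order $n$, and $\mathcal S^n_+$ is its positive semidefinite cone.
- Spaces of matrices, and their products, carry the trace inner product and the Frobenius norm. Linear operators between such spaces carry the induced operator norm.
- For $t\in\mathbb R$, $t^+:=\max\{t,0\}$. For $A\in\mathcal S^n$, the matrix $A_+$ is obtained by replacing each eigenvalue $\alpha$ by $\alpha^+$. We put $A_-:=(-A)_+=A_+-A$ and $|A|:=A_++A_-$.
- $\Omega_0:=\mathcal S^n\times\mathcal S^n\times\mathcal S^n$ and $\Omega:=\mathcal S^n_+\times\mathcal S^n\times\mathcal S^n_+$.

A vibrating structure with mass, damping, and stiffness matrices $M,C,K$ is described by the pencil $\lambda^2M+\lambda C+K$. Suppose that $k$ of its eigenpairs have been measured. They are stored in real form as a block diagonal matrix $\Lambda\in\mathbb R^{k\times k}$ and a matrix $X\in\mathbb R^{n\times k}$ of rank $k$. Given an estimate $(M_a,C_a,K_a)\in\Omega_0$ and weights $c_1,c_2>0$, the inverse quadratic eigenvalue problem (IQEP) is

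$$
\begin{array}{ll}
\min & \frac{c_1}{2}\|M-M_a\|^2+\frac{c_2}{2}\|C-C_a\|^2+\frac12\|K-K_a\|^2\\[2pt]
\text{s.t.} & MX\Lambda^2+CX\Lambda+KX=0,\quad (M,C,K)\in\Omega .
\end{array}\tag{1.1}
$$

Bai, Chu, and Sun [2] solve the dual of (1.1) by an inexact generalized Newton method with a line search. Their standing hypothesis is the following.

*Assumption* 1.1. The matrix $\Lambda$ is invertible.

They show that the iterates are bounded and accumulate only at dual solutions [2, Theorem 4.2]. Their main result [2, Theorem 4.4] is that the whole sequence converges quadratically if the solution of (1.1) is constraint nondegenerate. Strict complementarity is not required, and each step may use any element of Clarke's generalized Jacobian of the projection onto $\Omega$.

The proof in [2] follows H. Qi and D. Sun [17] and uses the semismooth Newton framework of L. Qi and J. Sun [18]. Its local part depends on several substantial results:

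- the strong semismoothness of $A\mapsto A_+$, due to D. Sun and J. Sun [20];
- the descriptions of its directional derivative and generalized Jacobian in [15, 16, 20];
- Clarke's chain rule [5];
- Facchinei's theorem on the acceptance of unit steps [9].

Its global part invokes conjugate duality [19] and a general line search theorem [6]. The later analyses of such methods known to us, for example [13], also build on strong semismoothness. That property has been extended to large classes of matrix functions [3, 7], and the linearization error of $A\mapsto A_+$ at nonsingular matrices has been refined in [12].

In this paper we prove both theorems of [2] without these results. We differentiate $B_+B_-=0$ and work in an eigenbasis of the current matrix $B$, so eigenvectors never have to be perturbed. This gives two inequalities, Proposition 2.1(ii) and (iii). They survive limits and convex combinations, so they hold on the whole generalized Jacobian without our having to describe it. The first turns nondegeneracy into uniform positive definiteness. The second bounds the linearization error. Up to a constant factor, that error is the gradient of the error of the trapezoidal rule for the dual objective, so one integration settles the line search.

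The second inequality is a global and explicit form of the estimate in [20]. Lyapunov equations and the reduction to points of differentiability are also used there. Our contribution is the short derivation of the two inequalities and the direct route from them to the theorem. The arguments for global convergence are classical and are written out for completeness.

Section 2 proves the estimates for the projection. Section 3 treats the dual problem and nondegeneracy. Section 4 states the algorithm and proves the two theorems, and section 5 concludes.

## 2. Preliminaries

Besides elementary linear algebra and calculus, we use only the following textbook facts.

**(F1)** The metric projection $\Pi_{\mathcal D}$ onto a nonempty closed convex set $\mathcal D$ is nonexpansive. A point $p\in\mathcal D$ equals $\Pi_{\mathcal D}(x)$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in\mathcal D$. If $\mathcal D$ is a cone, then

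$$
\langle \Pi_{\mathcal D}(x),x\rangle=\|\Pi_{\mathcal D}(x)\|^2,\qquad \langle z,x\rangle\le\langle z,\Pi_{\mathcal D}(x)\rangle\quad(z\in\mathcal D),\tag{2.1}
$$

and $\frac12\|\Pi_{\mathcal D}(\cdot)\|^2$ is convex with gradient $\Pi_{\mathcal D}$ [21]. Moreover, $\Pi_{\mathcal S^n_+}(A)=A_+$ [11].

**(F2)** A Lipschitz map is differentiable almost everywhere. If a real Lipschitz function has gradient of norm at most $c$ almost everywhere in a ball, then it is $c$-Lipschitz on that ball [8].

**(F3)** In exact arithmetic, the conjugate gradient (CG) method solves a self-adjoint positive definite system in finitely many steps [10].

For a Lipschitz map $\Phi$, Clarke's generalized Jacobian $\partial\Phi(x)$ is the convex hull of all limits of $\Phi'(x^j)$, where $x^j\to x$ through points of differentiability [5]. We need only this definition.

Part (i) of the next proposition is known for all closed convex cones; see [15, Proposition 1] and [1, Theorem 2.1]. Formula (2.3) in the proof is Löwner's [14]. Both follow at once from (2.2), so we derive them.

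**PROPOSITION 2.1.** *Let $A,B\in\mathcal S^n$ and $W\in\partial\Pi_{\mathcal S^n_+}(B)$. Let $\gamma>0$ be such that every nonzero eigenvalue of $A$ has modulus at least $\gamma$. Then*

(i) *$W$ is self-adjoint with spectrum in $[0,1]$, and $W(B)=B_+$;*

(ii) *$\|B\|\,\langle H,W(H)\rangle\ge\operatorname{tr}(HB_+H)$ for all $H\in\mathcal S^n$;*

(iii) *$\|A_+-W(A)\|\le 6\gamma^{-1}\|A-B\|^2$.*

*Proof.* For fixed $A$ and $\gamma$, each assertion is preserved under limits in $(B,W)$ and under convex combinations in $W$. We may therefore assume that the projection is differentiable at $B$ with derivative $W$. Then $B$ is nonsingular. Indeed, if $Bp=0$ with $p\ne0$, then $(B+tpp^T)_+=B_++t^+pp^T$ is not differentiable at $t=0$.

Differentiating $B_+(B_+-B)=0$ in the direction $H$ gives $W(H)B_-+B_+W(H)=B_+H$. Adding the transpose, we obtain

$$
|B|\,W(H)+W(H)\,|B|=B_+H+HB_+ .\tag{2.2}
$$

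Let $p_1,\dots,p_n$ be orthonormal eigenvectors of $B$ with eigenvalues $\beta_1,\dots,\beta_n$. For any matrix $H$, write $H_{ij}:=p_i^THp_j$. Then (2.2) reads

$$
W(H)_{ij}=\omega_{ij}H_{ij},\qquad \omega_{ij}:=\frac{\beta_i^++\beta_j^+}{|\beta_i|+|\beta_j|}\in[0,1].\tag{2.3}
$$

This proves (i). It also proves (ii), because $\|B\|\,\omega_{ij}\ge\frac12(\beta_i^++\beta_j^+)$ and $\operatorname{tr}(HB_+H)=\sum_{i,j}\beta_i^+H_{ij}^2$.

For (iii), put $E:=A_+-W(A)$ and $h:=\|A-B\|$. We split the entries of $E$ into two groups.

*Entries with $|\beta_i|+|\beta_j|\ge\gamma/2$.* The matrices $U:=A_+-B_+$ and $N:=A_--B_-$ have norm at most $h$. By (2.2) with $H=A$, and since $A_+A_-=B_+B_-=0$,

$$
|B|E+E|B|=A_+B_-+B_+A_-+B_-A_++A_-B_+=-(UN+NU).
$$

The left side has entries $(|\beta_i|+|\beta_j|)E_{ij}$, and the right side has norm at most $2h^2$. Hence the sum of $E_{ij}^2$ over this group is at most $(4h^2/\gamma)^2$.

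*Entries with $|\beta_i|+|\beta_j|<\gamma/2$.* Let $A=\sum_l\alpha_lq_lq_l^T$ be a spectral decomposition. Each $\alpha_l$ is zero or has modulus at least $\gamma$, so

$$
|\alpha_l^+-\omega_{ij}\alpha_l|\le|\alpha_l|\le\frac{\alpha_l^2}{\gamma}\le\frac4\gamma\,|\alpha_l-\beta_i|\,|\alpha_l-\beta_j| .
$$

We have $E_{ij}=\sum_l(\alpha_l^+-\omega_{ij}\alpha_l)(q_l^Tp_i)(q_l^Tp_j)$ and $(\alpha_l-\beta_i)\,q_l^Tp_i=q_l^T(A-B)p_i$. The Cauchy–Schwarz inequality therefore gives

$$
|E_{ij}|\le\frac4\gamma\,\|(A-B)p_i\|\,\|(A-B)p_j\| .
$$

Since $\sum_i\|(A-B)p_i\|^2=h^2$, the sum of $E_{ij}^2$ over this group is also at most $(4h^2/\gamma)^2$.

Altogether, $\|E\|\le4\sqrt2\,h^2/\gamma\le 6h^2/\gamma$. ∎

From now on $\Pi:=\Pi_\Omega$, so that $\Pi(B_1,B_2,B_3)=((B_1)_+,B_2,(B_3)_+)$. Derivatives, limits, and convex combinations are taken blockwise. Thus every $W\in\partial\Pi(B_1,B_2,B_3)$ has the form

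$$
W(H_1,H_2,H_3)=(W_1(H_1),H_2,W_3(H_3)),\qquad W_i\in\partial\Pi_{\mathcal S^n_+}(B_i),\quad i=1,3.\tag{2.4}
$$

In particular, $W$ is self-adjoint and $\|W\|\le1$.

**COROLLARY 2.2.** *For each $\bar x\in\Omega_0$ there is $\kappa>0$ such that, for all $x\in\Omega_0$ and $W\in\partial\Pi(x)$,*

$$
\|\Pi(x)-\Pi(\bar x)-W(x-\bar x)\|=\|W\bar x-\Pi(\bar x)\|\le\kappa\|x-\bar x\|^2,\tag{2.5}
$$

$$
|\langle\Pi(x),\bar x\rangle-\langle\Pi(\bar x),x\rangle|\le\kappa\|x-\bar x\|^3.\tag{2.6}
$$

*Proof.* By (2.4), Proposition 2.1(i) gives $Wx=\Pi(x)$, which is the equality in (2.5). The inequality is Proposition 2.1(iii), applied to the first and third blocks.

The function $\psi(z):=\langle\Pi(z),\bar x\rangle-\langle\Pi(\bar x),z\rangle$ is Lipschitz and vanishes at $\bar x$. Wherever $\Pi$ is differentiable,

$$
\nabla\psi(z)=\Pi'(z)\bar x-\Pi(\bar x).
$$

By (2.5), $\|\nabla\psi\|\le\kappa\|x-\bar x\|^2$ almost everywhere in the ball with center $\bar x$ and radius $\|x-\bar x\|$. Now (F2) gives (2.6). ∎

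## 3. Dual reformulation

We use the formulation of [2]. Write $X=Q\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]$ with $Q$ orthogonal and $R\in\mathbb R^{k\times k}$ invertible and upper triangular, and put $S:=R\Lambda R^{-1}$. Replace $(M,C,K)$ by

$$
(\sqrt{c_1}\,Q^TMQ,\ \sqrt{c_2}\,Q^TCQ,\ Q^TKQ),
$$

and let $a\in\Omega_0$ be the image of $(M_a,C_a,K_a)$ under this change of variables. Denote the first $k$ rows of the new $M$ by $[M_1\ M_2]$, where $M_1\in\mathcal S^k$, and likewise for $C$ and $K$. Define $\mathcal A:=(\mathcal H,\mathcal G)$ by

$$
\begin{aligned}
\mathcal H(M,C,K)&:=c_1^{-1/2}(\Lambda^2)^TR^TM_1R+c_2^{-1/2}\Lambda^TR^TC_1R+R^TK_1R,\\
\mathcal G(M,C,K)&:=c_1^{-1/2}(S^2)^TM_2+c_2^{-1/2}S^TC_2+K_2 .
\end{aligned}
$$

Up to transposition and invertible factors, these are the two block rows of the transformed equality constraint. Hence (1.1) becomes

$$
\min\ \tfrac12\|x-a\|^2\quad\text{s.t.}\quad\mathcal Ax=0,\quad x\in\Omega.\tag{3.1}
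$$

Its unique solution $(\overline M,\overline C,\overline K)$ is the projection of $a$ onto $\Omega\cap\ker\mathcal A$.

Let $\mathcal Y:=\mathcal H(\Omega_0)\times\mathbb R^{k\times(n-k)}$. The operators $\mathcal H$ and $\mathcal G$ involve different blocks, and $K_2$ is arbitrary. Hence $\mathcal A:\Omega_0\to\mathcal Y$ is onto, and its adjoint $\mathcal A^*$ is injective. With $x(y):=a+\mathcal A^*y$, the dual problem is

$$
\min_{y\in\mathcal Y}\ \theta(y):=\tfrac12\|\Pi(x(y))\|^2-\tfrac12\|a\|^2.\tag{3.2}
$$

The variable $y$ is the pair $(Y,Z)$ of [2]. By (F1), $\theta$ is convex, and its gradient

$$
F(y):=\nabla\theta(y)=\mathcal A\,\Pi(x(y))
$$

is Lipschitz with constant $L:=\max\{1,\|\mathcal A\|^2\}$. Integrating along a segment gives

$$
\theta(y+d)\le\theta(y)+\langle F(y),d\rangle+\tfrac L2\|d\|^2.\tag{3.3}
$$

**PROPOSITION 3.1.** (i) *If $F(\bar y)=0$, then $\bar y$ solves (3.2) and $\Pi(x(\bar y))=(\overline M,\overline C,\overline K)$.*

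(ii) *Under Assumption 1.1, every level set $\{y\in\mathcal Y:\theta(y)\le\tau\}$ is bounded.*

*Proof.* (i) The first claim follows from convexity. The point $p:=\Pi(x(\bar y))$ is feasible for (3.1). For every feasible $z$ we have $\mathcal A(z-p)=0$, and so

$$
\langle a-p,z-p\rangle=\langle x(\bar y)-p,z-p\rangle\le0.
$$

By (F1), $p$ solves (3.1).

(ii) We use the point from [2, (1.7)], which is based on [4]. Let $\hat x=(\widehat M,\widehat C,\widehat K)$, where

$$
\begin{gathered}
\widehat M:=\sqrt{c_1}\operatorname{diag}(R^{-T}R^{-1},I),\qquad
\widehat C:=-\sqrt{c_2}\operatorname{diag}(R^{-T}(\Lambda+\Lambda^T)R^{-1},0),\\
\widehat K:=\operatorname{diag}(R^{-T}\Lambda^T\Lambda R^{-1},I).
\end{gathered}
$$

Then $\mathcal G\hat x=0$ and $\mathcal H\hat x=(\Lambda^2)^T-\Lambda^T(\Lambda+\Lambda^T)+\Lambda^T\Lambda=0$. Since $\widehat M$ and $\widehat K$ are positive definite, $\Omega$ contains a closed ball of some radius $r>0$ about $\hat x$. For $x=x(y)\ne0$, apply (2.1) with $z=\hat x+rx/\|x\|$. As $\langle\hat x,x\rangle=\langle\hat x,a\rangle$, we get

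$$
\langle\hat x,a\rangle+r\|x\|\le(\|\hat x\|+r)\,\|\Pi(x)\|.
$$

An upper bound on $\theta(y)$ thus bounds $x(y)$, and hence $y$. ∎

The tangent cone of $\mathcal S^n_+$ at $P\in\mathcal S^n_+$ is

$$
\mathcal T(P):=\{U\in\mathcal S^n:\operatorname{dist}(P+tU,\mathcal S^n_+)=o(t)\text{ as }t\downarrow0\},
$$

and its lineality space is $\operatorname{lin}\mathcal T(P):=\mathcal T(P)\cap(-\mathcal T(P))$. The *constraint nondegeneracy condition* [2, (4.4)] is

$$
\mathcal A\big(\operatorname{lin}\mathcal T(\overline M)\times\mathcal S^n\times\operatorname{lin}\mathcal T(\overline K)\big)=\mathcal Y.\tag{3.4}
$$

The next proof ends with the orthogonality argument of [2, Proposition 2.8]. Proposition 2.1(ii) replaces the analysis of the generalized Jacobian that is needed there.

**PROPOSITION 3.2.** *Suppose that $F(\bar y)=0$ and that (3.4) holds. Then there is $\mu>0$ such that, for all $y$ near $\bar y$ and all $W\in\partial\Pi(x(y))$,*

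$$
\langle d,\mathcal AW\mathcal A^*d\rangle\ge\mu\|d\|^2\qquad(d\in\mathcal Y).
$$

*Proof.* Write $x(y)=(B_1,B_2,B_3)$ and $\mathcal A^*d=(H_1,H_2,H_3)$. By (2.4) and Proposition 2.1(i), (ii),

$$
(1+\|x(y)\|)\,\langle d,\mathcal AW\mathcal A^*d\rangle\ \ge\ q_y(d):=\operatorname{tr}(H_1(B_1)_+H_1)+\|H_2\|^2+\operatorname{tr}(H_3(B_3)_+H_3).
$$

The quadratic form $q_y$ is nonnegative and depends continuously on $y$. It suffices to show that $q_{\bar y}$ is positive definite.

Let $q_{\bar y}(d)=0$. By Proposition 3.1(i), $\overline MH_1=0$, $H_2=0$, and $\overline KH_3=0$. The spectral decomposition of $H_1$ then expresses it as a linear combination of matrices $vv^T$ with $\overline Mv=0$. For such $v$ and any $U\in\operatorname{lin}\mathcal T(\overline M)$,

$$
\pm t\,v^TUv=v^T(\overline M\pm tU)v\ge-o(t)\qquad(t\downarrow0),
$$

so $v^TUv=0$. Hence $H_1\perp\operatorname{lin}\mathcal T(\overline M)$, and in the same way $H_3\perp\operatorname{lin}\mathcal T(\overline K)$. Thus $d$ is orthogonal to the left side of (3.4), which forces $d=0$. ∎

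## 4. Algorithm and convergence analysis

The following is [2, Algorithm 4.1] in the present notation.

**ALGORITHM 4.1** (Bai, Chu, and Sun).

*Step* 0. Choose $y^0\in\mathcal Y$, $\eta\in(0,1)$, and $\rho,\delta\in(0,1/2)$. Set $j:=0$.

*Step* 1. Take any $W_j\in\partial\Pi(x(y^j))$. Put $V_j:=\mathcal AW_j\mathcal A^*$ and $\eta_j:=\min\{\eta,\|F(y^j)\|\}$. Run CG on $V_jd=-F(y^j)$ to obtain $d^j\in\mathcal Y$ with

$$
\|F(y^j)+V_jd^j\|\le\eta_j\|F(y^j)\|,\tag{4.1}
$$

$$
\langle F(y^j),d^j\rangle\le-\eta_j\|d^j\|^2.\tag{4.2}
$$

If this fails, take $d^j:=-F(y^j)$.

*Step* 2. Let $t_j$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$
\theta(y^j+td^j)-\theta(y^j)\le\delta t\,\langle F(y^j),d^j\rangle,\tag{4.3}
$$

and put $y^{j+1}:=y^j+t_jd^j$.

*Step* 3. Increase $j$ by one and return to Step 1.

As in [2], the analysis concerns exact arithmetic. If $F(y^j)=0$, then $d^j=0$ is understood, and the sequence is constant from then on.

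We first prove global convergence [2, Theorem 4.2].

**THEOREM 4.2.** *Under Assumption 1.1, Algorithm 4.1 is well defined for every $y^0\in\mathcal Y$. The sequence $\{y^j\}\subset\mathcal Y$ is bounded, $F(y^j)\to0$, and every accumulation point solves (3.2).*

*Proof.* Suppose that $g:=F(y^j)\ne0$, and write $d:=d^j$. Both choices in Step 1 satisfy

$$
\langle g,d\rangle\le-\eta_j\|d\|^2\qquad\text{and}\qquad L\|d\|\ge(1-\eta)\|g\|.
$$

This is clear for $d=-g$. For the CG direction it follows from (4.1), (4.2), and $\|V_j\|\le L$.

For $0<t\le\eta_j/L$, inequality (3.3) now gives $\theta(y^j+td)-\theta(y^j)\le\frac t2\langle g,d\rangle$, which implies (4.3). Hence $t_j$ exists, $t_j\ge\rho\eta_j/L$, and

$$
\theta(y^j)-\theta(y^{j+1})\ge\delta\rho(1-\eta)^2L^{-3}\,\eta_j^2\,\|F(y^j)\|^2.
$$

The last inequality also holds when $g=0$. Since $\theta\ge-\frac12\|a\|^2$, its right side tends to zero, and so $F(y^j)\to0$. Proposition 3.1 gives the remaining claims. ∎

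We can now prove the main theorem [2, Theorem 4.4].

**THEOREM 4.3.** *Suppose that Assumption 1.1 and the nondegeneracy condition (3.4) hold. Let $\bar y$ be an accumulation point of a sequence $\{y^j\}$ generated by Algorithm 4.1. Then $y^j\to\bar y$, and there is $c>0$ such that*

$$
\|y^{j+1}-\bar y\|\le c\,\|y^j-\bar y\|^2
$$

*for all sufficiently large $j$.*

*Proof.* By Theorem 4.2, $F(\bar y)=0$. Consider one iterate $y=y^j$ in the neighborhood given by Proposition 3.2, and put

$$
e:=y-\bar y,\quad\varepsilon:=\|e\|,\quad g:=F(y),\quad V:=V_j,\quad x:=x(y),\quad\bar x:=x(\bar y).
$$

Then $x-\bar x=\mathcal A^*e$, $\mathcal A\Pi(\bar x)=0$, and $\eta_j\le\|g\|\le L\varepsilon$. The constants in $O(\cdot)$ below depend neither on $j$ nor on the choices made in Step 1.

*The Newton direction is used.* Applying $\mathcal A$ to the error estimated in (2.5) gives $g=Ve+O(\varepsilon^2)$. By Proposition 3.2, $V$ is positive definite with $\|V^{-1}\|\le1/\mu$. By (F3), CG therefore produces a vector $d$ satisfying (4.1). Every such $d$ has $g+Vd=O(\varepsilon^2)$. Consequently $V(e+d)=O(\varepsilon^2)$, and

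$$
e+d=O(\varepsilon^2).\tag{4.4}
$$

It follows that

$$
\langle g,e\rangle\ge\mu\varepsilon^2-O(\varepsilon^3),\qquad\langle g,d\rangle=-\langle g,e\rangle+O(\varepsilon^3).\tag{4.5}
$$

Since $\eta_j\|d\|^2=O(\varepsilon^3)$, condition (4.2) holds automatically when $\varepsilon$ is small. Step 1 thus returns such a vector $d$.

*The unit step is accepted.* We have $\langle g,e\rangle=\langle\Pi(x)+\Pi(\bar x),x-\bar x\rangle$. Expanding this product and using (2.1) and (2.6), we obtain the trapezoidal rule

$$
\theta(y)-\theta(\bar y)-\tfrac12\langle g,e\rangle=\tfrac12\big(\langle\Pi(x),\bar x\rangle-\langle\Pi(\bar x),x\rangle\big)=O(\varepsilon^3).
$$

By (3.3) at $\bar y$ and (4.4),

$$
\theta(y+d)-\theta(\bar y)\le\tfrac L2\|e+d\|^2=O(\varepsilon^4).
$$

Subtracting and using (4.5), we find

$$
\begin{aligned}
\theta(y+d)-\theta(y)-\delta\langle g,d\rangle
&\le-(\tfrac12-\delta)\langle g,e\rangle+O(\varepsilon^3)\\
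&\le-(\tfrac12-\delta)\mu\varepsilon^2+O(\varepsilon^3).
\end{aligned}
$$

Because $\delta<1/2$, this is nonpositive for small $\varepsilon$. Hence $t_j=1$ and $y^{j+1}-\bar y=e+d$.

*The whole sequence converges.* By (4.4), there are $c,r>0$ with $cr\le\frac12$ such that $\|y^j-\bar y\|\le r$ implies

$$
\|y^{j+1}-\bar y\|\le c\,\|y^j-\bar y\|^2\le\tfrac12\|y^j-\bar y\|.
$$

Since $\bar y$ is an accumulation point, some iterate lies within distance $r$ of $\bar y$. By induction, the displayed inequalities hold from that index on. ∎

## 5. Conclusions

We have reproved the global convergence of the dual Newton method of Bai, Chu, and Sun for invertible $\Lambda$, and its quadratic convergence under constraint nondegeneracy. The proof covers arbitrary starting points, arbitrary elements of the generalized Jacobian, inexact CG solves, and the original line search, and it does not assume strict complementarity. The Lyapunov equation (2.2) supplies everything needed about the derivative of the projection: positivity of the Newton operator, the quadratic error bound, and, after one integration, acceptance of the unit step.
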